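# The Price of a Parity Check: Fundamental Limits of Active Low-Degree Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active tester sees a pool of $K$ random examples and may request the labels of $B$ of them. We study this model for polynomials of degree at most $d$ over $\mathbb F_2^n$, a class of dimension $N=\sum_{j\le d}\binom nj$. Alon, Hod and Weinstein determined the label complexity of the linear case. For fixed $d\ge2$ and polynomial pools, their results leave a gap between $\Omega(n/\log n)$ and $O(n^d)$. We show that the answer is $\Theta(n^d/\log n)$. More precisely, each block of $N/\log_2(K/N)$ labels halves the optimal testing error, and an incomplete block is asymptotically worthless. This law also holds for growing degree. For fixed degree, its order remains correct up to pools of size $2^{(1/2-\delta)n}$ and fails at size $2^{(1/2+\delta)n}$. We also show that, for polynomial pools, the saving over learning disappears if the tester must tolerate label noise.

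## 1 Introduction

### 1.1 Background and key problem

Unlabeled data are often plentiful while labels are expensive. Before paying for enough labels to fit a model, one would like to check that the model class is suitable. *Active testing* [1] formalizes this task with two resources:

1. **Pool ($K$):** the tester inspects $K$ random unlabeled examples.
2. **Labels ($B$):** it adaptively requests at most $B$ labels from the pool. It then decides whether the target belongs to the class or is far from it.

Low-degree polynomials over $\mathbb F_2$ are a basic case, because the two extremes of access are far apart. For fixed degree $d$, constantly many queries suffice if any point may be queried [2, 3]. If every sampled point must be labeled, testing takes $\Theta(n^d)$ labels, as many as learning [4].

Alon, Hod and Weinstein [4] showed that actively testing linear functions from a polynomial pool takes $\Theta(n/\log n)$ labels. They left the active complexity of higher degrees undetermined, and we know of no later progress. The question is whether a large pool contains structured configurations that make testing polynomially cheaper than learning.

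### 1.2 Main contributions

**Label complexity.** We prove that testing with proximity parameter $\varepsilon$ takes

$$\Theta\!\left(\frac{N}{\log(K/N)}+\frac1\varepsilon\right)$$

labels whenever $C(N+1/\varepsilon)\le K\le 2^{n/(40d)}N$ (Theorem 9). The constants do not depend on the degree. For fixed $d,\varepsilon$ and $K=n^c$ with $c>d$, this is $\Theta(n^d/\log n)$.

**An exact staircase law.** We also determine the leading constant (Corollary 8). Away from its jumps, the optimal error satisfies

$$\mathrm{Error}\approx2^{-\lfloor B/B^\star\rfloor},\qquad B^\star=\frac{N}{\log(K/N)}.$$

The two factors in $B^\star$ have simple meanings.

- *Cost of a check ($N$ bits):* a set of examples gives a parity check when it satisfies $N$ binary equations.
- *Value of selection ($\log(K/N)$ bits per label):* each labeled example can be chosen from roughly $K/N$ candidates.

The converse covers adaptive testers with two-sided error. A nonadaptive tester with one-sided error attains it.

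**Where the law ends.** For fixed degree, the same order of complexity persists until the pool approaches the birthday size $2^{n/2}$. Beyond that size it drops by at least a further factor of order $n$ (Proposition 10). Tolerant testing from a polynomial pool needs $(1-o(1))N$ labels (Proposition 11).

### 1.3 Paper organization

Earlier work is reviewed in Section 2, and the model is defined in Section 3. The results appear in Section 4 and their limitations in Section 5. All proofs are in Appendix A.

## 2 Related Work

### 2.1 Testing and learning from a pool

Balcan, Blais, Blum and Yang [1] introduced active testing, and Blum and Hu [5] studied its tolerant version. The closest work is [4], which analyzes linear functions through short linear dependencies in the pool. We follow that plan. The difficulty for $d\ge2$ is that an example has only $n$ random bits while its monomial vector has $N$ coordinates, so these vectors are far from uniform.

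As in [1, 4] and the halfspace lower bound of [6], we handle adaptivity by proving a property of all small subsets of the pool.

### 2.2 Parity checks as tests

Ben-Sasson, Harsha and Raskhodnikova [7] showed that testing a linear property reduces to checking dual codewords. Kaufman and Sudan [8] analyzed random dual codewords through the weight distribution of the code. Our tester must find such a codeword inside a random pool. We use a second-moment argument of the kind familiar from random subset sum [9], applied with the unknown label as an extra coordinate.

### 2.3 The bias of random polynomials

Ben-Eliezer, Hod and Lovett [10] proved that a random polynomial has bias above $2^{-c_1n/d}$ with probability at most $2^{-c_2N}$. For polynomial pools, this estimate could replace ours in the converse at the loss of a constant factor. Kaufman, Lovett and Porat [11] counted polynomials of low weight using derivatives. Their method was refined in [12, 13], and we reuse it in Lemma 6.

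The linear independence of random monomial vectors is studied in [12, 14]. We need independence for every small subset of a much larger sample. Our two moment bounds, Lemmas 3 and 4, start from a known rank inequality [10, 15]. They supply the exact constant, uniformity in the degree, and the range up to the birthday size.

## 3 System Model

### 3.1 Targets, pools, and errors

All logarithms are base 2. Put $N(m,e)=\sum_{j=0}^e\binom mj$ for $m\ge0$, and $N(m,e)=0$ for $m<0$. We write

$$N=N(n,d),\qquad G=N(n-1,d-1),\qquad\kappa=\log(K/N).$$

Unless stated otherwise, $2\le d\le n/5$.

Let $\mathcal P$ be the space of functions $\mathbb F_2^n\to\mathbb F_2$ of degree at most $d$. A function is *$\varepsilon$-far* if it differs from every member of $\mathcal P$ on at least an $\varepsilon$ fraction of inputs.

**Definition 1 (Active tester).** A tester with budgets $(K,B)$ sees $K$ independent uniform points and adaptively queries the target on at most $B$ of them. It may be randomized. Its two errors are the largest probability of rejecting a member of $\mathcal P$ and the largest probability of accepting an $\varepsilon$-far function.

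Let $R(K,B,\varepsilon)$ be the smallest achievable sum of the two errors. Let $Q(K,\varepsilon)$ be the least $B$ for which both can be made at most $1/3$.

### 3.2 Dependencies

Let $v(x)\in\mathbb F_2^N$ list the multilinear monomials of degree at most $d$ evaluated at $x$, including the constant monomial. A *dependency* of the pool is a vector $z\in\mathbb F_2^K$ with $\sum_i z_iv(x_i)=0$. Dependencies form a linear space and have even weight. Each one gives a check $\sum_i z_ip(x_i)=0$ that holds for all $p\in\mathcal P$.

Write $\operatorname{bias}(f)=\mathbb E_x(-1)^{f(x)}$, and identify polynomials with their coefficient vectors. For independent uniform points, Fourier inversion gives

$$\Pr\Big[\sum_{i=1}^wv(x_i)=s\Big]=2^{-N}\sum_{p\in\mathcal P}(-1)^{\langle p,s\rangle}\operatorname{bias}(p)^w.\tag{1}$$

We denote this probability at $s=0$ by $\pi_w$.

### 3.3 The oversampled regime

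**Assumption 2 (Oversampled regime).** As $n\to\infty$, the parameters $d\ge2$, $K$ and $\varepsilon\le1/4$ satisfy

$$\kappa\to\infty,\qquad\kappa=o(n/d),\qquad\varepsilon N/\kappa\to\infty.$$

For fixed $d$ and $\varepsilon$, this covers every pool with $n^d\ll K\le2^{o(n)}$.

## 4 Main Theoretical Results

### 4.1 A tradeoff between pool size and labels

The converse rests on two bounds for the probability of a dependency.

**Lemma 3 (Short sums).** For every even $w\ge2$ and every integer $1\le\Delta\le n$,

$$\pi_w\le2^{1-N(n-\Delta,d)}+n^2\,2^{w-\Delta w/2}.$$

Lemma 3 rules out short structured dependencies, such as affine cubes, in pools below the birthday size.

**Lemma 4 (Long sums).** We have

$$\sum_{p\in\mathcal P}\operatorname{bias}(p)^{4G}\le2^{6G}.$$

By (1), a sum of at least $4G$ random monomial vectors takes any given value with probability at most $2^{6G-N}$. Since $G\le dN/n$, a long dependency costs almost $N$ bits when $d=o(n)$. The lemma also shows that at most $2^{(4t+6)G}$ polynomials have absolute bias at least $2^{-t}$.

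**Theorem 5 (Converse).** Suppose Assumption 2 holds, and fix an integer $r\ge0$. If $\limsup B\kappa/N<r+1$, then

$$R(K,B,\varepsilon)\ge2^{-r}-o(1).$$

In particular, independent checks cannot be made appreciably cheaper by sharing labels.

### 4.2 Achievability with a random transversal

For soundness, sums of monomial vectors must be nearly uniform.

**Lemma 6 (Mixing).** There is an absolute even constant $C_0$ such that, for $1\le d\le n/5$,

$$\sum_{p\in\mathcal P\text{ nonconstant}}|\operatorname{bias}(p)|^{C_0G}\le2^{-n}.$$

The *transversal test* splits $wL$ pool points into $w$ batches of size $L$. A transversal consists of one point from each batch. The test picks uniformly among the transversals whose monomial vectors sum to zero. It requests those $w$ labels and rejects if their sum is odd. If there is no such transversal, it accepts.

**Theorem 7 (One check halves the error).** Let $1\le d\le n/5$ and $2^{-n}\le\eta\le1/10$. Put

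$$u_0=C_0G+\Big\lceil\frac{\ln(3/\eta)}{2\varepsilon}\Big\rceil.$$

Suppose that $w\ge u_0$ is even and

$$(w-u_0)\log L\ge N+w+\log(1/\eta).\tag{2}$$

Then the transversal test always accepts members of $\mathcal P$. It accepts each $\varepsilon$-far function with probability at most $1/2+\sqrt{6\eta}$.

Repeating the test on disjoint parts of the pool meets the converse.

**Corollary 8 (Staircase law).** Under Assumption 2, if $B\kappa/N\to b$ for a finite noninteger $b$, then

$$R(K,B,\varepsilon)\to2^{-\lfloor b\rfloor}.$$

The next theorem gives the label complexity without an asymptotic assumption.

**Theorem 9 (Label complexity).** There is an absolute constant $C$ such that, if $d\ge2$, $\varepsilon\le1/4$ and $C(N+1/\varepsilon)\le K\le2^{n/(40d)}N$, then

$$Q(K,\varepsilon)=\Theta(N/\kappa+1/\varepsilon).$$

The implied constants are absolute.

### 4.3 Very large pools and noisy labels

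**Proposition 10 (The birthday transition).** Fix $d\ge2$, $\varepsilon\in(0,1/4]$ and $\delta\in(0,1/2)$, and let $n\to\infty$.

1. If $2CN\le K\le2^{(1/2-\delta)n}$, then $Q(K,\varepsilon)=\Theta(n^d/\kappa)$.
2. If $K\ge2^{(1/2+\delta)n}$, then $Q(K,\varepsilon)=O(n^{d-2})$.

Just below the transition, the complexity is of order $n^{d-1}$. Above it, the pool contains many pairs with a prescribed difference, which give access to a derivative of the target.

**Proposition 11 (Tolerance removes the saving).** Fix $0<\varepsilon_1<\varepsilon_2\le1/4$. Suppose that $d\ge2$, $\kappa\to\infty$ and $\kappa^2=o(n/d)$. Distinguishing distance at most $\varepsilon_1$ from distance at least $\varepsilon_2$ to $\mathcal P$, with both errors at most $1/3$, requires at least $(1-o(1))N$ labels.

This order is optimal. By uniform convergence, $O(N)$ random labels estimate the distance to within any fixed accuracy.

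## 5 Discussion and Conclusion

For every fixed degree, a polynomial pool makes testing cheaper than learning by a logarithmic factor and no more. The saving comes from choosing examples that satisfy a parity check. Adapting to the observed labels does not improve even the leading constant. The checks are long, so a constant rate of label noise destroys them.

### 5.1 Limitations and open directions

Our results count labels and unlabeled examples. The transversal test uses exhaustive search, and we do not know whether a polynomial-time tester can obtain the same saving.

For fixed degree and exponential pools below the birthday size, we determine the order but not the leading constant. Above that size we give only an upper bound. Further transitions may occur there for $d\ge3$.

## Appendix A: Proofs for Section 4

### A.1 Preliminaries

Grouping monomials by their last variable gives

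$$\sum_{m=0}^{k-1}N(m,d-1)=N(k,d)-1.\tag{3}$$

By symmetry, at most a $d/m$ fraction of the monomials of degree at most $d$ in $m$ variables contain a given variable. Together with $1-x\ge4^{-x}$ on $[0,1/2]$, this gives

$$G\le dN/n,\qquad N(n-\Delta,d)\ge N2^{-4d\Delta/n}\quad(0\le\Delta\le n/2).\tag{4}$$

Since $2\le d\le n/5$, comparing consecutive binomial coefficients gives

$$G\ge\max\{n,\,2^dn/8\},\qquad N(n,d-1-i)\le2G\,4^{-i}\quad(0\le i<d).\tag{5}$$

The *degree-$e$ rank* of a list of points is the rank of their vectors of monomials of degree at most $e$. We use the following published result.

**Rank inequality [10, 15].** A subset of $\mathbb F_2^m$ with at least $2^k$ elements has degree-$e$ rank at least $N(k,e)$.

**Lemma 12 (Rank deficiency).** Let $\rho$ be the degree-$e$ rank of $u$ independent uniform points of $\mathbb F_2^m$. For integers $\Delta,k\ge0$,

$$\Pr[\rho<N(m-\Delta,e),\ u-\rho\ge k]\le2^{u-\Delta k}.$$

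*Proof.* Expose the points in order. On the stated event, at least $k$ monomial vectors fall in the span of their predecessors while that span has dimension below $N(m-\Delta,e)$. By the rank inequality, such a span contains the vectors of fewer than $2^{m-\Delta}$ points. Each such step therefore has conditional probability at most $2^{-\Delta}$. There are at most $2^u$ choices for the $k$ steps. ∎

**Exposing coordinates.** Write $w$ points, with $w$ even, as the rows of a matrix with columns $c_1,\dots,c_n\in\mathbb F_2^w$. For $0\le m<n$, let $V_m$ be the span of the entrywise products of at most $d-1$ of $c_1,\dots,c_m$. The empty product is the all-ones vector.

Put $h_m=\dim V_m$. This is the degree-$(d-1)$ rank of the points projected onto their first $m$ coordinates. It is nondecreasing in $m$ and at most $N(m,d-1)\le G$.

Let $\mathcal Z$ be the event $\sum_iv(x_i)=0$. Grouping monomials by their last variable shows that

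$$\mathcal Z=\{c_{m+1}\in V_m^\perp\text{ for all }0\le m<n\}.$$

Let $\widetilde\Pr$ be the law under which each $c_{m+1}$ is drawn uniformly from $V_m^\perp$. A matrix in $\mathcal Z$ has probability $2^{-wn}$ under the uniform law and $\prod_m2^{h_m-w}$ under $\widetilde\Pr$. Hence every event $\mathcal E$ satisfies

$$\Pr[\mathcal Z\cap\mathcal E]=\widetilde{\mathbb E}\big[\mathbf 1_{\mathcal E}\,2^{-\sum_mh_m}\big].\tag{6}$$

### A.2 Proof of Lemma 3

Let $\tau$ count the indices with $h_m\ge w/2$. By monotonicity, these are $n-\tau,\dots,n-1$. We cover $\mathcal Z$ by three cases.

First, suppose that $\sum_mh_m\ge N(n-\Delta,d)-1$. By (6), this case contributes at most $2^{1-N(n-\Delta,d)}$.

Second, suppose that $\tau\ge\Delta$. By (6), this case contributes at most $2^{-\Delta w/2}$.

In the remaining case $\tau=t$ for some $t<\Delta$, and some $m<n-t$ satisfies

$$h_m<N(m-\Delta+t,d-1),\qquad h_m<w/2.\tag{7}$$

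Indeed, the second inequality holds for all $m<n-t$. If the first failed for all such $m$, summing and using (3) would put us in the first case.

Fix $(t,m)$. Event (7) depends only on $c_1,\dots,c_m$. By Lemma 12, its probability is at most $2^{w-(\Delta-t)w/2}$. Each of the last $t$ columns must then be orthogonal to a previously determined space of dimension at least $w/2$. This has conditional probability at most $2^{-tw/2}$.

Each pair $(t,m)$ thus contributes at most $2^{w-\Delta w/2}$. There are at most $n^2-1$ pairs, and adding the three cases proves the lemma. ∎

### A.3 Proof of Lemma 4

Take $w=4G$. Let $\Lambda$ be the least integer $\lambda\ge0$ such that $h_m\ge N(m-\lambda,d-1)$ for all $m<n$. Telescoping gives

$$\sum_{m=0}^{n-1}\big(N(m,d-1)-h_m\big)\le\Lambda G.$$

By (1), (3) and (6),

$$\sum_p\operatorname{bias}(p)^w=2^N\pi_w\le2\,\widetilde{\mathbb E}\,2^{\Lambda G}.\tag{8}$$

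The main step is to generate $\widetilde\Pr$ from a uniform matrix by changing at most $G$ rows. Proceed column by column. Having built $m$ columns, choose a set $I_m$ of $h_m$ rows whose degree-$(d-1)$ monomial vectors in these columns are independent. Adding a column preserves independence, so we can arrange that $I_0\subseteq I_1\subseteq\cdots$.

Restriction to $I_m$ is a bijection from $V_m$ to $\mathbb F_2^{I_m}$. Therefore exactly one vector of $V_m^\perp$ agrees with the next uniform column outside $I_m$. Use this vector as $c_{m+1}$. It is uniform on $V_m^\perp$ given the past, so the resulting matrix has law $\widetilde\Pr$. Only rows in $I_{n-1}$ have changed, and $|I_{n-1}|\le G$.

Suppose that $\Lambda>\lambda$. Then, for some $m$, some $3G$ rows of the original uniform matrix have projected rank below $N(m-\lambda,d-1)\le G$. Apply Lemma 12 with $u=3G$ and $k=2G$, and take a union bound over $m$ and the set of rows:

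$$\widetilde\Pr[\Lambda>\lambda]\le n\,2^{4G}\,2^{3G-2\lambda G}\le2^{(8-2\lambda)G}.$$

Consequently,

$$\widetilde{\mathbb E}\,2^{\Lambda G}\le2^{4G}+\sum_{\lambda\ge4}2^{(\lambda+1)G}\,2^{(8-2\lambda)G}\le3\cdot2^{5G}.$$

Substituting in (8) gives the bound $6\cdot2^{5G}\le2^{6G}$. ∎

### A.4 Proof of Theorem 5

We first exclude short dependencies.

**Lemma 13 (No short dependencies).** If $9\le\kappa\le n/(40d)$, then with probability $1-O(n^{-2})$ every nonzero dependency has weight greater than $W=N/(4\kappa)$.

*Proof.* The hypotheses give $d\le n/360$, and hence $K\le2^{n/10}$ by the entropy bound on $N$. They also give $W\ge10G\ge10n$.

For even $2\le w\le W$, put

$$u_w=\log(K/w),\qquad\Delta_w=\lceil4u_w\rceil+8,\qquad N_w=N2^{-20du_w/n}.$$

Since $u_w\ge9$, we have $\Delta_w\le5u_w\le n/2$. By (4), $N(n-\Delta_w,d)\ge N_w$. Lemma 3 and $\binom Kw\le2^{w(u_w+2)}$ give

$$\binom Kw\pi_w\le2^{1+w(u_w+2)-N_w}+n^2(w/K)^w.\tag{9}$$

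The second terms sum to $O(n^2/K^2)=O(n^{-2})$.

For the first terms, set $\phi(w)=w(u_w+3)2^{20du_w/n}$ for real $w\le W$. Since $u_W+3=\kappa+5+\log\kappa\le2\kappa$, we have $\phi(W)\le N$. Moreover,

$$\frac{\mathrm d\ln\phi}{\mathrm d\ln w}=1-\frac1{(u_w+3)\ln2}-\frac{20d}n\ge\frac12.$$

Thus $\phi(w)\le N\sqrt{w/W}$, which says that $N_w/(u_w+3)\ge\sqrt{wW}\ge w$. It follows that

$$w(u_w+2)-N_w\le-\frac{N_w}{u_w+3}\le-\sqrt W.$$

The first terms in (9) therefore sum to at most $2W2^{-\sqrt W}=O(n^{-2})$. ∎

**Several dependencies.** Put $k=r+1$. By increasing the budget, we may assume that $B=\lfloor bN/\kappa\rfloor$ for a constant $0<b<k$. Under Assumption 2, $G=o(W)$.

Fix a $k$-dimensional space $D\subseteq\mathbb F_2^K$ whose nonzero vectors have weight greater than $W$. We claim that

$$\Pr[\text{every vector of }D\text{ is a dependency}]\le2^{k(6G-N)}.\tag{10}$$

A generator matrix of $D$ has fewer than $2^k$ distinct nonzero columns. Some nonzero column therefore occurs on a set $J$ of at least $W/2^k\ge4G$ indices. The subspace $D'$ that vanishes on $J$ has dimension $k-1$, and its conditions do not involve the points in $J$.

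Choose $z\in D\setminus D'$, so that $z=1$ on $J$. Conditional on all points outside $J$, Lemma 4 and (1) show that $z$ is a dependency with probability at most $2^{6G-N}$. Induction on the dimension proves (10).

The number of $k$-dimensional spaces supported on at most $B$ indices is at most

$$\binom KB2^{kB}=2^{(b+o(1))N}.$$

Since $b<k$ and $G=o(N)$, a union bound and Lemma 13 show that, with probability $1-o(1)$, every set of $B$ indices supports at most $r$ independent dependencies. The pool points are then also distinct, because a repeated point is a dependency of weight two.

**From dependencies to error.** Fix such a pool and the tester's coins. We may assume that the tester queries exactly $B$ distinct indices. Each leaf of its decision tree specifies $B$ indices and their labels.

A uniformly random function $F$ reaches a given leaf with probability $2^{-B}$. For uniform $p\in\mathcal P$, the labels at those indices are uniform on a space of dimension at least $B-r$. So $p$ reaches the leaf with probability at most $2^{r-B}$.

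By Hoeffding's inequality, $F$ is $1/4$-far except with probability at most $2^Ne^{-2^n/8}=o(1)$. Let $\alpha$ and $\beta$ be the false rejection and false acceptance errors. Summing over accepting leaves and averaging over pools and coins gives

$$1-\alpha\le2^r\beta+o(1).\tag{11}$$

Hence $\alpha+\beta\ge2^{-r}-o(1)$. ∎

### A.5 Proof of Lemma 6

For $d=1$, every nonconstant polynomial has bias zero. Let $d\ge2$. By Lemma 4, polynomials with absolute bias at most $3/4$ contribute at most

$$2^{6G}(3/4)^{(C_0-4)G}\le2^{-n-1}$$

when $C_0$ is large.

For every other nonconstant $p$, either $p$ or $p+1$ has relative weight below $1/8$. We count these polynomials by the derivative method of [11, 12]. Let $A_j$ be the number of members of $\mathcal P$ with relative weight at most $2^{-j}$. A nonzero member has relative weight at least $2^{-d}$, so $A_{d+1}=1$.

Fix $3\le j\le d$ and a polynomial $p$ counted by $A_j$. For independent uniform directions $y_1,\dots,y_{j-2}$, consider the derivative

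$$x\longmapsto\sum_{S\subseteq[j-2]}p\Big(x+\sum_{i\in S}y_i\Big).$$

Its degree is at most $d-j+2$. Every term with $S\ne\emptyset$ evaluates $p$ at a uniform point. So, at each fixed $x$, the derivative equals $p(x)$ with probability at least $3/4$.

The majority of $16j+1$ independent derivatives is wrong at $x$ with probability at most $e^{-2j}\le2^{-j-2}$. Hence some such majority is within distance $2^{-j-2}$ of $p$. Two polynomials with the same approximating majority differ by a polynomial counted by $A_{j+1}$. Therefore

$$A_j\le2^{17jN(n,d-j+2)}A_{j+1}.$$

By (5), $\log A_j=O\big(G\sum_{i\ge j}i4^{-i}\big)=O(2^{-j}G)$.

Polynomials with relative weight in $(2^{-j-1},2^{-j}]$ contribute at most $A_j\exp(-2^{-j}C_0G)$. For large $C_0$, this is at most $2^{-64\cdot2^{-j}G}\le2^{-8n}$, again by (5). Summing over $j$ and including complements adds at most $2d\,2^{-8n}\le2^{-n-1}$. ∎

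### A.6 Proof of Theorem 7

Members of $\mathcal P$ satisfy every check. Fix an $\varepsilon$-far function $f$, and put $\bar v(x)=(v(x),f(x))\in\mathbb F_2^{N+1}$.

**Mixing with the label included.** Let $u_1=C_0G$, which is even. Expanding the power and summing over $p$ gives

$$\sum_p\operatorname{bias}(p+f)^{u_1}=2^N\,\mathbb E\Big[\mathbf 1\Big\{\sum_{i\le u_1}v(x_i)=0\Big\}(-1)^{\sum_if(x_i)}\Big]\le2^N\pi_{u_1}\le3.$$

The last step uses (1) and Lemma 6. Since $\mathcal P$ is closed under complementation, $|\operatorname{bias}(p+f)|\le1-2\varepsilon$ for all $p$. Thus, for $u\ge u_0$,

$$\sum_p|\operatorname{bias}(p+f)|^u\le3e^{-2\varepsilon(u-u_1)}\le\eta.$$

Now apply Fourier inversion on $\mathbb F_2^{N+1}$. The two constant polynomials give the main term. Lemma 6 and the last display bound the other terms. For $u\ge u_0$, we obtain

$$\Big|2^N\Pr\Big[\sum_{i\le u}\bar v(x_i)=s\Big]-1\Big|\le\eta\tag{12}$$

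whenever the constant coordinate of $s$ equals $u\bmod2$. For other $s$, the probability is zero.

**Counting transversals.** For $\sigma\in\{0,1\}$, let $Z_\sigma$ count the transversals whose $\bar v$-sum is $(0,\sigma)$. Put $Y_\sigma=2^NZ_\sigma/L^w$. By (12), $|\mathbb EY_\sigma-1|\le\eta$.

Choose two transversals independently and uniformly, and let $U$ be the number of batches in which their indices differ. By (2),

$$\Pr[U<u_0]\le2^wL^{-(w-u_0)}\le\eta2^{-N}.$$

Condition on both lists of indices and on the points of the first transversal. If $U\ge u_0$, then (12) applies to the $U$ fresh points of the second. Hence

$$\mathbb EY_\sigma^2\le(1+\eta)\big(1+\eta+2^N\Pr[U<u_0]\big)\le(1+\eta)(1+2\eta).$$

It follows that $\mathbb E(Y_\sigma-1)^2\le6\eta$.

Given the pool, the test accepts with probability $Y_0/(Y_0+Y_1)$, interpreted as one if the denominator vanishes. Put $T=|Y_0-1|+|Y_1-1|$. This probability is at most $(1+T)/2$. Indeed, the bound is trivial for $T\ge1$, and for $T<1$ we have $Y_0+Y_1\ge1$ and $Y_0-Y_1\le T$. Since $\mathbb ET\le2\sqrt{6\eta}$, the theorem follows. ∎

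### A.7 Proof of Corollary 8

Put $r=\lfloor b\rfloor$. Theorem 5 gives the lower bound. If $r=0$, always accepting attains it.

For $r\ge1$, let $w$ be the largest even integer at most $B/r$, and let $L=\lfloor K/(rw)\rfloor$. Then $\log L=(1+o(1))\kappa$ and $w=o(N)$. Choose $\eta\to0$ slowly enough that $\eta\ge2^{-n}$ and $u_0=o(N/\kappa)$. Assumption 2 and (4) allow this.

The left side of (2) is $(b/r+o(1))N$, while the right side is $(1+o(1))N$. Since $b>r$, condition (2) holds eventually. Run $r$ tests on disjoint parts of the pool, and accept if all accept. The total error is at most $2^{-r}+o(1)$. ∎

### A.8 Proof of Theorem 9

Taking $C$ large forces $\kappa\ge9$ and makes $n/d$ as large as needed. By (4), $G\le N/\kappa$.

**Upper bound.** Take $\eta=10^{-4}$. Let $w$ be the least even integer above $A(N/\kappa+1/\varepsilon)$, where $A\ge16$ is an absolute constant large enough that $w\ge2u_0$. For large $C$, we have $L=\lfloor K/(2w)\rfloor\ge16$.

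Condition (2) then follows from $(w/4)\log L\ge2N$. This inequality is immediate if $w\ge2N$. Otherwise $\log L\ge\kappa/2$, and it follows from $w\ge16N/\kappa$. Two independent tests accept a far function with probability at most $(1/2+\sqrt{6\eta})^2<1/3$.

**Lower bound.** If $B\le N/(4\kappa)$, Lemma 13 and the argument for (11) apply with $r=0$. The two errors then sum to more than $2/3$. Thus $Q(K,\varepsilon)>N/(4\kappa)$.

If $\varepsilon>2^{-d-1}$, then $1/\varepsilon\le G\le N/\kappa$ by (5), and we are done. Otherwise, let $f$ be the indicator of a uniformly random set of $\lceil\varepsilon2^n\rceil$ points. It is $\varepsilon$-far, because nonzero members of $\mathcal P$ have relative weight at least $2^{-d}$.

The density of this set is at most $2\varepsilon$, since $\varepsilon\ge1/K\ge2^{-n}$. The queries made on the zero function therefore meet it with probability at most $2\varepsilon B$. Distinguishing $f$ from zero requires $2\varepsilon B\ge1/3$. ∎

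### A.9 Proof of Proposition 10

**Below the transition.** Theorem 9 covers $\kappa\le n/(40d)$. In the remaining range $\kappa=\Theta(n)$, and discarding part of the pool gives the upper bound $O(n^{d-1})$.

For the lower bound, take $\Delta=\lfloor(1-\delta)n\rfloor$. Then $N(n-\Delta,d)\ge cn^d$ for some $c=c(d,\delta)>0$. For even $w\le cn^{d-1}$, Lemma 3 gives $\pi_w\le2n^22^{w-\Delta w/2}$. The expected number of nonzero dependencies of these weights is at most

$$2n^2\sum_{w\ge2}2^{w(3-\delta n)/2}=o(1).$$

The argument for (11), with $r=0$, gives $Q(K,\varepsilon)=\Omega(n^{d-1})$.

**Above the transition.** Write $D_af(x)=f(x+a)+f(x)$. We use the soundness of the cube test [2, 3]: there is $\gamma=\gamma(d,\varepsilon)>0$ such that every $\varepsilon$-far $f$ satisfies

$$\Pr_{x,a_1,\dots,a_{d+1}}[D_{a_1}\cdots D_{a_{d+1}}f(x)\ne0]\ge\gamma.$$

Put $\varepsilon'=\gamma/2^{d+1}$. If $D_af$ is within distance $\varepsilon'$ of a polynomial of degree at most $d-1$, then its random $d$-th derivative is nonzero with probability at most $\gamma/2$. So $D_af$ is $\varepsilon'$-far from degree $d-1$ for at least a $\gamma/2$ fraction of directions $a$. If $f\in\mathcal P$, every $D_af$ has degree at most $d-1$.

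Choose $a$ uniformly. Take two blocks of $\lceil2^{(n+1)/2}\rceil$ pool points each. The events $x_i+y_j=a$, with $x_i$ in the first block and $y_j$ in the second, are pairwise independent. By Chebyshev's inequality, at least one occurs with probability at least $1/2$.

Select the first matching pair of indices. Translating both blocks by the same vector preserves this choice, so the selected point $x_i$ is uniform conditional on success. Two labels reveal $D_af(x_i)$.

Apply Theorem 7 in degree $d-1$, with proximity $\varepsilon'$, $\eta=10^{-4}$ and $L=\lfloor2^{\delta n/2}\rfloor$. Condition (2) holds for some $w=O(n^{d-2})$. With probability at least $1/2$, a collection of $4wL$ block pairs supplies the required $wL$ independent uniform points. If it does not, accept.

This round uses $o(K)$ pool points and at most $2w$ labels. It never rejects a member of $\mathcal P$, and it rejects a far function with probability at least $\gamma/10$. Repeating it $O(1/\gamma)$ times completes the proof. ∎

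### A.10 Proof of Proposition 11

Fix $\gamma\in(0,1)$. Put $B=\lfloor(1-\gamma)N\rfloor$ and $\Delta=\lfloor\gamma n/(8d)\rfloor$. By (4), $N(n-\Delta,d)>B$.

Apply Lemma 12 in degree $d$. The probability that some set of $B$ indices supports $k$ independent dependencies is at most

$$\binom KB2^{B-\Delta k}\le2^{N(\kappa+3)-\Delta k}.$$

This is $o(1)$ for $k=\lceil2N(\kappa+3)/\Delta\rceil$. By Lemma 13, we may also assume that all nonzero dependencies have weight above $W=N/(4\kappa)$. The hypothesis $\kappa^2=o(n/d)$ gives $k=o(W)$.

Draw $p\in\mathcal P$ uniformly, and flip each of its $2^n$ values independently with probability $\varepsilon_1/2$. With probability $1-o(1)$, the resulting function is within distance $\varepsilon_1$ of $\mathcal P$.

Fix $B$ pool indices, and let $D$ be their dependency space. By Fourier inversion, their labels equal a given vector $y$ with probability

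$$2^{-B}\sum_{z\in D}(-1)^{\langle z,y\rangle}(1-\varepsilon_1)^{|z|}\le2^{-B}\big(1+2^k(1-\varepsilon_1)^W\big)=(1+o(1))2^{-B}.$$

This bound is uniform over the indices and $y$. Comparing leaves with a uniformly random function, as in (11), shows that the two errors sum to at least $1-o(1)$. Since $\gamma$ was arbitrary, the proposition follows. ∎
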